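# Order and Actuator-Defect Limits of Offline Koopman Lifting for Output Feedback Control of Non-Minimum-Phase Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**—Offline Koopman lifting produces a linear controller for a nonlinear plant. This paper determines how accurate such a controller can be for a class of single-input single-output cascades with zero reference. An autonomous analytic subsystem on a compact invariant set adds to the output of a stable linear servo. The servo has no imaginary zeros and has simple right-half-plane zeros with smallest real part $\sigma$. Suppose that the subsystem outputs are analytic, with tempered growth, in a complex-time strip of half-width $a$. Suppose also that one output or its derivative is integrable, with a spectrum that has no zeros and decays regularly at the matching rate. Then the least uniform ultimate error over stabilizing linear time-invariant (LTI) controllers of order at most $k$, under an actuator defect of size $\delta$, is within constant factors of
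$$\min\{k,\log(1/\delta)\}^{-2a\sigma/\pi}.$$
The lower bound concerns the true closed loop, so it holds for every dictionary and synthesis method. Overdamped and undamped pendulums satisfy the assumptions. For an overdamped example with a zero at $z$, a Koopman–Galerkin model with a suitably chosen measure and box certifies the optimal rate, including regional containment. If $0<z<1$ in this example, a four-state nonlinear controller has error $O(\delta^z)$, while every stabilizing LTI controller has error at least $c(\log(1/\delta))^{-z}$.

**Index Terms**—Controller order, fundamental limitations, Galerkin approximation, Koopman theory, non-minimum-phase systems, ultimate boundedness.

## I. Introduction

Lifting makes linear design tools available for nonlinear plants by increasing the model dimension [2]. When the lifting is used only during design, the implemented controller is itself linear. Any benefit of a larger dictionary must then be delivered by a linear filter. It is natural to ask how many states this filter needs and how much actuator error it tolerates.

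Kürkçü, Phan, Zecevic, and Khanbaghi [1] give a framework of this kind. They write an actuator-augmented plant as a Galerkin LTI model with bounded channels for the closure residual and the actuator defect. An LTI controller driven by the tracking error then gives uniform ultimate boundedness, provided that a regional containment test holds. Their bounds apply to a fixed dictionary and controller. They do not say how far the error can be reduced by changing these choices, and order reduction is left open in [1, Sec. VI].

The known structural limits of lifting identify a favorable class of plants. Under a controllability condition, an exact LTI lift that retains the state forces affine dynamics [3]. In discrete time, under domain and surjectivity hypotheses, an exact and possibly infinite-dimensional lift exists precisely when the nonlinearity comes from an autonomous subsystem [4]. We study cascades of this form.

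For cascades, the control problem is one of *output regulation* [5]. Minimum-phase plants admit arbitrarily accurate regulation through high gain and linear internal models [6], [7]. Minimal orders for exact local regulation are studied in [8], and the robustness of internal models in [9]. A right-half-plane zero changes the problem because the controller must anticipate the subsystem. Our approach is to measure how far ahead a linear filter can anticipate one nonlinear transient.

The paper makes four contributions. They concern the single-input single-output cascades of Assumption II.1 with zero reference. Write $M=\min\{k,\log(1/\delta)\}$ and $\alpha=2a\sigma/\pi$.

(i) If one trajectory satisfies the spectral condition in Assumption II.4, every stabilizing LTI controller of order at most $k$ has uniform ultimate error at least $cM^{-\alpha}$. A small error $E$ also forces a sensitivity peak of at least $\exp(cE^{-1/\alpha})$.

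(ii) Under the strip condition in Assumption II.3, we construct controllers with error at most $CM^{-\alpha}$. The rate is therefore exact when both conditions hold with the same $a$.

(iii) For an overdamped pendulum example, we attain this rate with the Galerkin realization and the convolution containment test of [1]. The measure and the box are chosen for each dictionary size. The controller order cannot be reduced by more than a constant factor without losing the rate.

(iv) In the same example, with a zero $z\in(0,1)$, a fixed nonlinear controller has error $O(\delta^z)$. For a target error $E$, it tolerates a defect of order $E^{1/z}$. Every stabilizing LTI controller needs $\delta\le\exp(-cE^{-1/z})$ when $E$ is small.

*Relation to earlier work.* The waterbed theorems [10], [11] relate attenuation on a frequency band to the sensitivity peak. They do not involve the controller order. Degree-constrained sensitivity shaping is developed in [12] as a design method. Here the specification is the peak response to the trajectories of one nonlinear system, and the result is an asymptotic law in the order.

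The closest quantitative results come from two other problems. A preview of length $t$ reduces the effect of a zero $z$ by a factor $e^{-zt}$ [13]. Analytic continuation along a strip of half-width $a$ retains a fraction of order $e^{-\pi t/2a}$ of the known digits [14]. Together these suggest the exponent $\alpha$. However, [14] takes the worst case over all bounded analytic functions. We show that, for LTI controllers, one known trajectory already imposes this rate, and that one controller state plays the role of one digit.

Several tools are classical. Controlling an analytic function through its first Taylor coefficients is the idea behind Bernstein classes [15]. The polynomials in Section IV are the Pidduck polynomials, a Meixner–Pollaczek family [16]. The link between complex-time singularities and Krylov expansions also appears in [17].

Section II defines the problem. Sections III and IV prove the lower and upper bounds. Section V treats the pendulum example, and Section VI discusses the limits of the results.

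## II. Preliminaries

Consider the plant
$$\dot\theta=g(\theta),\qquad \dot x=A_sx+B_su,\qquad y=C_sx+h(\theta),\tag{1}$$
with the actuator model of [1],
$$\dot p=A_pp+B_pu_a+\delta_p,\qquad u=C_pp.\tag{2}$$
The signals $u$, $u_a$, and $y$ are scalar. The defect $\delta_p$ is measurable, with $\|\delta_p(t)\|_2\le\delta$. The reference is zero, so the measured error is $e=-y$. We call the $\theta$-subsystem the *driver*. Set
$$P_\delta(s)=C_s(sI-A_s)^{-1}B_sC_p(sI-A_p)^{-1},\qquad P=P_\delta B_p,$$
and let $n_r$ be the relative degree of $P$.

**Assumption II.1.**

(i) The maps $g$ and $h$ are real analytic near a nonempty compact set $\Lambda$ that is invariant in both time directions.

(ii) The matrices $A_s$ and $A_p$ are Hurwitz. The function $P$ has no imaginary zeros. Its zeros $z_1,\dots,z_J$ in the open right half-plane are simple, and $J\ge1$.

Put $\sigma=\min_i\operatorname{Re}z_i$. Let $\mathcal D$ be the set of signals $d(t)=h(\theta(t))$, $t\in\mathbb R$, with $\theta(0)\in\Lambda$. This set is shift invariant. Its elements and their first derivatives are uniformly bounded.

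For a stable proper transfer function $T$, we write $T*d$ for convolution with its impulse response. The total variation of that response is $\|T\|_1$, with the Euclidean norm used for row vectors. The $\mathcal H_\infty$ norm is $\|T\|_\infty\le\|T\|_1$.

A controller $u_a=Ke$ is *admissible* if it is real, finite-dimensional, proper, and LTI, and it internally stabilizes the $(x,p)$-subsystem. Its sensitivity is $S=(1+PK)^{-1}$. Since $1-S=P\cdot KS$ and $KS$ is stable,
$$S(z_i)=1,\qquad i=1,\dots,J.\tag{3}$$

**Definition II.2.** The *uniform ultimate error* of a controller is
$$E(K,\delta)=\lim_{t_0\to\infty}\ \sup\{|y(t)|:\ t\ge t_0,\ \theta(0)\in\Lambda,\ \|\delta_p(\cdot)\|_2\le\delta\},$$
where all other initial states are zero. Its infimum over admissible controllers of order at most $k$ is $E^\star(k,\delta)$.

An ultimate bound whose transient decays uniformly over these initial states, as in [1], is an upper bound on $E(K,\delta)$. For admissible $K$, the response to the driver converges uniformly to $S*d$. The defect can be chosen independently and with either sign. Shift invariance therefore gives
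$$E(K,\delta)=\sup_{d\in\mathcal D}\|S*d\|_{L^\infty}+\delta\|SP_\delta\|_1.\tag{4}$$

The next two assumptions involve a number $a>0$. The first is used for upper bounds and the second for lower bounds.

**Assumption II.3.** There are $C_0,\nu\ge0$ such that every $d\in\mathcal D$ extends analytically to $|\operatorname{Im}t|<a$, with $|d(t)|\le C_0(a-|\operatorname{Im}t|)^{-\nu}$.

**Assumption II.4.** There are $d_0\in\mathcal D$ and $j_0\in\{0,1\}$ such that the derivative $d_0^{(j_0)}$ is integrable and
$$\int_{\mathbb R}d_0^{(j_0)}(t)e^{-\mathrm i\omega t}\,dt=\frac1{\chi(\omega)\cosh(a\omega)},$$
where $\chi\in C^1(\mathbb R)$, and $\chi$ and $\chi'$ grow at most polynomially.

Cauchy's existence theorem and compactness give Assumption II.3 for all small $a$. Appendix A verifies both assumptions for the following drivers.

| Driver | Output | $\Lambda$ | $a$ | $2a\sigma/\pi$ |
|---|---|---|---|---|
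| $\dot\theta=\sin\theta$ | $\theta$ | $[-\pi,\pi]$ | $\pi/2$ | $\sigma$ |
| $\ddot\theta=-\sin\theta$ | $\dot\theta$ | closed libration region | $\pi/2$ | $\sigma$ |
| $\dot\theta=\theta-\theta^{n+1}$, $n\in\mathbb N$ | $\theta$ | $[0,1]$ | $\pi/n$ | $2\sigma/n$ |

Throughout, $k\in\{1,2,\dots,\infty\}$, $0\le\delta\le\exp(-1)$, and $(k,\delta)\ne(\infty,0)$. Define
$$M=\min\{k,\log(1/\delta)\},\qquad \alpha=\frac{2a\sigma}{\pi}.$$
The positive constants $c$ and $C$ may change between lines. They do not depend on the controller, on $k$ or $\delta$, or on the dictionary size $N$.

Replacing $t$ by $\pi t/2a$ preserves orders, the norms above, and the value in (4). It changes $a$ to $\pi/2$ and $\sigma$ to $\alpha$. We call this *normalized time*.

## III. Lower Bounds for Linear Output Feedback

### A. A Bernstein-type inequality for stable filters

We first show that a filter which nearly rejects the pulse $\operatorname{sech}t$ is small at each point of the right half-plane, unless both its order and its gain are large. We use the following form of the two-constants theorem.

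**Lemma III.1.** *Let $F$ be analytic near the disc $|w|\le1/2$. Suppose that $|F|\le B$ on this disc and $|F|\le\varepsilon$ on its real diameter, where $0<\varepsilon\le B$. Put $M_F=1+\log(B/\varepsilon)$. Then*

(i) *$|F(w)|\le\varepsilon^{1/3}B^{2/3}$ for $|w|\le1/4$;*

(ii) *$|F(w)|\le4\varepsilon$ for $|w|\le1/(2M_F)$.*

*Proof.* The function
$$U(w)=\frac2\pi\left|\arg\frac{1+2w}{1-2w}\right|$$
is harmonic in the upper and lower half-discs. It equals zero on the diameter and one on the arcs. Since $\log|F|$ is subharmonic, $|F|\le\varepsilon(B/\varepsilon)^U$. Moreover,
$$U(w)\le\frac4\pi\arctan(2|w|)\le\frac{8|w|}\pi.$$
The claims follow from $2/\pi<2/3$ and $e^{4/\pi}<4$. ∎

**Proposition III.2.** *Let $T$ be real, rational, stable, and proper, with degree at most $m$, where $m\ge1$. Suppose that $\|T*\operatorname{sech}\|_{L^\infty}\le\varepsilon$ for some $\varepsilon>0$. If $\operatorname{Re}z>0$, then*
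$$|T(z)|\le C_z\,\varepsilon\,\min\left\{m,\ 1+\log^+\frac{\|T\|_\infty}{\varepsilon}\right\}^{\operatorname{Re}z},\tag{5}$$
*where $C_z$ depends only on $z$.*

*Proof.* Let $T(d\tau)$ denote the impulse response. For real $w$, and for complex $|w|<1$, define
$$F(w)=\int_{[0,\infty)}\frac{2we^{-\tau}}{1+w^2e^{-2\tau}}\,T(d\tau).$$
This function is odd, and $F(e^t)=(T*\operatorname{sech})(t)$. Hence $|F|\le\varepsilon$ on $\mathbb R$. In the unit disc,
$$F(w)=\sum_{j\ge0}F_jw^{2j+1},\qquad F_j=2(-1)^jT(2j+1).$$
Let $B=\max\{\varepsilon,\max_{|w|\le1/2}|F(w)|\}$. Summing the series gives
$$B\le\max\{\varepsilon,\tfrac43\|T\|_\infty\}.\tag{6}$$

We next bound $B$ through the degree. Write $T=T_1/T_2$, where $T_2$ is monic and Hurwitz and $\deg T_1\le m$. The coefficients of $T_2$ are positive, so $T_2$ is positive and nondecreasing on $[0,\infty)$. Interpolate the polynomial $j\mapsto T_1(2j+1)$ at $0,\dots,m$. At an integer $j>m$, the $i$th Lagrange basis polynomial has modulus at most
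$$\frac{j(j-1)\cdots(j-m+1)}{i!\,(m-i)!}=\binom jm\binom mi.$$
These numbers sum to at most $2^{j+m}$. Dividing by $T_2(2j+1)\ge T_2(2i+1)$ yields
$$|F_j|\le2^{j+m}F_*,\qquad F_*=\max_{0\le i\le m}|F_i|.$$
This inequality also holds for $j\le m$. If $B>\varepsilon$, summation gives $B\le2^mF_*$. Cauchy's estimate on $|w|=1/4$ and Lemma III.1(i) give $F_*\le4^{2m+1}\varepsilon^{1/3}B^{2/3}$. Thus, in all cases,
$$B\le2^{15m+6}\varepsilon.\tag{7}$$
By (6) and (7), $M_F$ is at most an absolute constant times the minimum in (5).

It remains to estimate $T(z)$. Put $w_0=1/(4M_F)$. Lemma III.1(ii) and Cauchy's estimate give
$$|F_j|w_0^{2j+1}\le2\varepsilon\,4^{-j}.\tag{8}$$
For $0<\operatorname{Re}z<1$, the two-sided Laplace transform of $T*\operatorname{sech}$ is $\pi T(z)/\cos(\pi z/2)$. Substitute $w=e^t$ and split the integral at $w_0$ to obtain
$$\pi T(z)=\cos\frac{\pi z}2\left[\sum_{j\ge0}\frac{F_jw_0^{2j+1-z}}{2j+1-z}+\int_{w_0}^\infty F(w)w^{-z-1}\,dw\right].$$
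The functions $\cos(\pi z/2)/(2j+1-z)$ are entire and are locally bounded uniformly in $j$. The identity therefore extends to $\operatorname{Re}z>0$. By (8) and the bound for $F$ on $\mathbb R$, its right side has modulus at most $C_z\varepsilon w_0^{-\operatorname{Re}z}$. This proves (5). ∎

### B. Controller order, actuator defect, and sensitivity peak

A convolution turns the trajectory in Assumption II.4 into a smoothed copy of $\operatorname{sech}$. This convolution commutes with every LTI closed loop.

**Theorem III.3.** *Under Assumptions II.1 and II.4, every admissible controller of order at most $k$ satisfies*
$$E(K,\delta)\ge c\,\min\{k,\log(1/\delta)\}^{-\alpha}.\tag{9}$$
*Moreover, if $E=E(K,\delta)$ is below a threshold that depends only on the plant, then*
$$\|S\|_\infty\ge\exp(cE^{-1/\alpha}).\tag{10}$$

*Proof.* Work in normalized time. Choose an integer $\beta\ge n_r$ so large that
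$$\widehat\kappa(\omega)=\pi\chi(\omega)(1+\mathrm i\omega)^{-\beta}$$
and $\omega\widehat\kappa(\omega)$ belong to the Sobolev space $H^1(\mathbb R)$. By Plancherel's theorem and the Cauchy–Schwarz inequality, the inverse Fourier transform $\kappa$ and its derivative are integrable. The Fourier transform of $\operatorname{sech}$ is $\pi/\cosh(\pi\omega/2)$. Hence
$$\kappa^{(j_0)}*d_0=\kappa*d_0^{(j_0)}=(s+1)^{-\beta}*\operatorname{sech}.$$
Put $T=S(s+1)^{-\beta}$. Then $T*\operatorname{sech}=\kappa^{(j_0)}*(S*d_0)$, and (4) gives
$$\|T*\operatorname{sech}\|_{L^\infty}\le\varepsilon:=\|\kappa^{(j_0)}\|_{L^1}E.$$
Here $\varepsilon>0$ because $T\ne0$. The degree of $T$ is at most $k+\deg P+\beta$.

Since $P$ has no imaginary zeros and $\beta\ge n_r$, we have $|1+\mathrm i\omega|^{-\beta}\le C|P(\mathrm i\omega)|$. For $\delta>0$, (4) then gives
$$\|T\|_\infty\le C\|SP\|_\infty\le C\|SP_\delta\|_1\le CE/\delta.\tag{11}$$
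Choose a zero $z$ with $\operatorname{Re}z=\alpha$. By (3), $T(z)=(1+z)^{-\beta}$. Proposition III.2 now gives $c\le EM^\alpha$, which is (9).

Using $\|T\|_\infty\le\|S\|_\infty$ in (5) instead gives
$$1+\log^+(\|S\|_\infty/\varepsilon)\ge cE^{-1/\alpha}.$$
Since $\log(1/\varepsilon)=o(E^{-1/\alpha})$ as $E\to0$, (10) follows. ∎

A full-order $\mathcal H_\infty$ controller has as many states as the lifted model and the weights together. Thus (9) limits the error obtainable by such a design from any dictionary of a given size. Also, $1/\|S\|_\infty$ is the distance from the Nyquist curve to $-1$. By (10), accurate linear designs have exponentially small margins.

A logarithmic limit in $\delta$ persists for many drivers whose spectra are not known.

**Proposition III.4.** *Let Assumption II.1 hold. Suppose that $d_\pm\in\mathcal D$ satisfy $d_\pm(t)=\Phi(\pm e^{\lambda t})$ for $t\le0$, where $\lambda>0$ and $\Phi$ is analytic near the closed unit disc. Let $z$ be a zero of $P$ with $0<\operatorname{Re}z<\lambda$ and*
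$$I(z):=\int_{\mathbb R}\bigl(d_+(t)-\Phi(0)\bigr)e^{-zt}\,dt\ne0.$$
*Then $E^\star(\infty,\delta)\ge c(\log(1/\delta))^{-\operatorname{Re}z/\lambda}$ for $\delta>0$.*

*Proof.* Fix an admissible controller, and put $E=E(K,\delta)$ and $T=S(s+1)^{-n_r}$. Letting $t\to-\infty$ in $S*d_+$ shows that $|S(0)\Phi(0)|\le E$. Hence $y_\pm=T*(d_\pm-\Phi(0))$ are bounded by $2E$. The two-sided Laplace transform of $y_+$ at $z$ is $(1+z)^{-n_r}I(z)\ne0$, so $E>0$.

Write $\Phi(w)=\sum_j\Phi_jw^j$. For $t\le0$,
$$y_\pm(t)=F(\pm e^{\lambda t}),\qquad F(w)=\sum_{j\ge1}T(j\lambda)\Phi_jw^j.$$
Estimate (11) applies to this $T$ and gives $|F|\le CE/\delta$ on the unit disc. Lemma III.1(ii) applies with $\varepsilon=2E$ and $M_F\le C\log(1/\delta)$. Since $F(0)=0$, the Schwarz lemma gives
$$|y_+(t)|\le CE\min\{1,M_Fe^{\lambda t}\},\qquad t\in\mathbb R.$$
Integration against $|e^{-zt}|$ yields $|I(z)|\le CEM_F^{\operatorname{Re}z/\lambda}$. ∎

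*Remark III.5.* Such signals $d_\pm$ exist when $\Lambda$ contains both branches of the one-dimensional unstable manifold of a hyperbolic equilibrium. That manifold is analytic, and the flow on it is analytically linearizable. The global attractor of the classical Lorenz system is an example. If $d_+$ is nonconstant, then $I$ vanishes only on a discrete set.

## IV. Controller Construction and Matching Upper Bounds

### A. Polynomials adapted to the pulse

Define $q_N$ by
$$\sum_{N\ge0}q_N(s)w^N=\frac{(1+w)^s}{(1-w)^{s+1}}.\tag{12}$$
Differentiating in $w$ gives
$$(N+1)q_{N+1}=(2s+1)q_N+Nq_{N-1},\qquad q_0=1.\tag{13}$$
Let $\vartheta(t)=2\arctan e^t$, so that $\dot\vartheta=\sin\vartheta=\operatorname{sech}t$. Put $L_0=\sin\vartheta\,\partial_\vartheta$ and
$$R_N(\vartheta)=\sin((N+1)\vartheta)+\sin(N\vartheta)=2\sin\bigl((N+\tfrac12)\vartheta\bigr)\cos\tfrac\vartheta2.\tag{14}$$

**Lemma IV.1.** *The following statements hold for $N\ge1$.*

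(i) *The polynomial $q_N$ is Hurwitz of degree $N$, and $\|q_N(s)(1+s/N)^{-N}\|_1\le2\cdot18^N$.*

(ii) *If $\operatorname{Re}z>0$, then $q_N(z)/N^z\to2^z/\Gamma(z+1)$ as $N\to\infty$.*

(iii) *$q_N(L_0)\sin\vartheta=R_N(\vartheta)$. In particular, $q_N(d/dt)\operatorname{sech}t=R_N(\vartheta(t))$.*

(iv) *$\|(s+1)^{-1}*(R_N\circ\vartheta)\|_{L^1}\le C$.*

*Proof.* For $\operatorname{Re}s>-1/2$, induction in (13) shows that each ratio $q_{N+1}/q_N$ has positive real part. Thus $q_N$ has no zeros there. By (13), its degree is $N$ and its coefficients are nonnegative. The filters $1/(1+s/N)$ and $s/(1+s/N)$ have $\|\cdot\|_1$ norms $1$ and $2N$. The norm in (i) is therefore at most $q_N(2N)$. Taking $w=1/2$ in (12) gives $q_N(s)\le2^{N+1}3^s$ for $s>0$. This proves (i).

For (ii), write
$$q_N(z)=\sum_{j=0}^N\binom zjb_{N-j},\qquad b_n=\frac{\Gamma(n+z+1)}{n!\,\Gamma(z+1)}\sim\frac{n^z}{\Gamma(z+1)}.$$
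The series $\sum_j\binom zj$ converges absolutely to $2^z$, and $|b_{N-j}|\le C_zN^{\operatorname{Re}z}$. Dominated convergence proves (ii).

The identity $2L_0\sin(j\vartheta)=j[\sin((j+1)\vartheta)-\sin((j-1)\vartheta)]$ gives
$$(2L_0+1)R_N=(N+1)R_{N+1}-NR_{N-1}.$$
Since $R_0=\sin\vartheta$, comparison with (13) proves (iii).

For (iv), put $n=N+1/2$ and
$$f_N(\vartheta)=\frac{\cos(\vartheta/2)-\cos(n\vartheta)}{n\sin(\vartheta/2)}.$$
Direct differentiation gives
$$R_N=L_0f_N+f_N\cos^2\frac\vartheta2+\frac{\sin\vartheta}{2n}.$$
The filters $1/(s+1)$ and $s/(s+1)$ are bounded on $L^1$. It therefore suffices to bound
$$\int_{\mathbb R}|f_N(\vartheta(t))|\,dt=\int_0^\pi\frac{|\cos(\vartheta/2)-\cos(n\vartheta)|}{n\sin(\vartheta/2)\sin\vartheta}\,d\vartheta.$$
On $(0,\pi/2]$, the integrand is at most $C\min\{n,1/(n\vartheta^2)\}$. On $[\pi/2,\pi)$, its numerator is at most $2n(\pi-\vartheta)$, so the integrand is at most $C$. Both integrals are bounded uniformly in $N$. ∎

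The next lemma transfers these estimates to any analytic driver.

**Lemma IV.2.** *Let Assumption II.3 hold with $a=\pi/2$. There is an integer $\beta\ge1$ such that every $d\in\mathcal D$ satisfies*
$$(s+1)^{-\beta}*d=\operatorname{sech}*f_d,\qquad\|f_d\|_{L^\infty}\le C.$$

Appendix B contains the proof.

### B. Controller and error bounds

For $0<\eta\le1$, define the Hurwitz polynomial
$$\Pi_N(s)=(s+\eta)q_N(s).$$

**Proposition IV.3.** *Let Assumptions II.1 and II.3 hold in normalized time. For every $N\ge1$ and $\eta\in(0,1]$, there is an admissible controller of order at most $N+k_0$ such that*
$$\sup_{d\in\mathcal D}\|S*d\|_{L^\infty}\le CN^{-\alpha},\qquad\|S\|_1\le C\,18^N,\qquad\|S/\Pi_N\|_1\le CN^{-\alpha}.\tag{15}$$
*The constants $k_0$ and $C$ do not depend on $N$ or $\eta$.*

*Proof.* Take $\beta$ from Lemma IV.2 and set
$$G_N(s)=\frac{\gamma_N(s)}{(1+s/N)^N(s+1)^{\beta+J+1}},\qquad S_0=\Pi_NG_N.$$
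Here $\gamma_N$ is the polynomial of degree at most $J-1$ for which $S_0(z_i)=1$ for all $i$. It is real by conjugate symmetry.

Lemma IV.1(i)–(ii) gives $|q_N(z_i)|\ge cN^\alpha$. Also, $|z_i+\eta|\ge|z_i|$ and $|1+z_i/N|^N\le e^{|z_i|}$. The values $\gamma_N(z_i)$, and hence the coefficients of $\gamma_N$, are thus $O(N^{-\alpha})$. In particular, $\|G_N\|_1\le CN^{-\alpha}$. Now write
$$S_0=\frac{\gamma_N(s)(s+\eta)}{(s+1)^J}\cdot\frac{q_N(s)}{(1+s/N)^N}\cdot\frac1{(s+1)^{\beta+1}}.$$
The first factor has $\|\cdot\|_1$ norm $O(N^{-\alpha})$. Lemma IV.1(i) gives $\|S_0\|_1\le C\,18^N$. By Lemmas IV.2 and IV.1(iii),
$$q_N(d/dt)\bigl[(s+1)^{-\beta-1}*d\bigr]=\bigl[(s+1)^{-1}*(R_N\circ\vartheta)\bigr]*f_d.$$
This signal is uniformly bounded by Lemma IV.1(iv). Hence $\|S_0*d\|_{L^\infty}\le CN^{-\alpha}$.

For $\tau>0$, put
$$W_\tau=(1+\tau s)^{-n_r},\qquad Q=(1-S_0)W_\tau/P.$$
The function $Q$ is proper. It is stable because $1-S_0$ vanishes at every $z_i$. Implement the internal-model controller
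$$u_a=Q(e+\hat y),\qquad\hat y=Pu_a.$$
The signal $e+\hat y$ does not depend on $u_a$, and all blocks are stable. The controller is therefore admissible. Its order is at most $\deg Q+\deg P\le N+k_0$, and
$$S=1-PQ=(1-W_\tau)+W_\tau S_0.$$
Finally, $\|W_\tau\|_1=1$ and $\|(1-W_\tau)/s\|_1=n_r\tau$. Thus $\|S\|_1\le2+\|S_0\|_1$, and
$$\|S*d\|_{L^\infty}\le n_r\tau\|\dot d\|_{L^\infty}+CN^{-\alpha},\qquad\|S/\Pi_N\|_1\le n_r\tau\|s/\Pi_N\|_1+\|G_N\|_1.$$
A sufficiently small $\tau$ gives (15). ∎

**Theorem IV.4.** *Under Assumptions II.1 and II.3, $E^\star(k,\delta)\le CM^{-\alpha}$. If Assumption II.4 also holds with the same $a$, then*
$$c\,\min\{k,\log(1/\delta)\}^{-2a\sigma/\pi}\le E^\star(k,\delta)\le C\,\min\{k,\log(1/\delta)\}^{-2a\sigma/\pi}.\tag{16}$$

*Proof.* If $M<\max\{4,2k_0\}$, take $K=0$. Otherwise, apply Proposition IV.3 with $N=\lfloor M/4\rfloor$. The order is at most $M\le k$, and (4) gives
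$$E(K,\delta)\le C(N^{-\alpha}+18^N\delta).$$
Since $\delta\le e^{-M}$ and $\log18<3$, we have $18^N\delta\le e^{-M/4}\le CM^{-\alpha}$. The lower bound is Theorem III.3. ∎

These controllers have a lifted description. Let $L=g\cdot\nabla$ be the Koopman generator of the driver. The observables $h,Lh,\dots,L^Nh$ obey the companion system of $\Pi_N$, forced by the single residual $\Pi_N(L)h$. The closed-loop map from this residual to $y$ is $S/\Pi_N$. Treating the residual as an arbitrary bounded input still gives every exponent below $\alpha$.

**Corollary IV.5.** *Let Assumptions II.1 and II.3 hold, and fix $\alpha'<\alpha$. For every $N\ge1$, there are a Hurwitz polynomial $\Pi_N$ of degree $N+1$ and an admissible controller of order $N+O(1)$ with*
$$\max_\Lambda|\Pi_N(L)h|\cdot\|S/\Pi_N\|_1+\delta\|SP_\delta\|_1\le C(N^{-\alpha'}+18^N\delta).$$

*Proof.* Decrease $a$ slightly, keeping $\alpha>\alpha'$, and normalize time with the new value. By Cauchy's estimate, $\dot d+\eta d$ is uniformly bounded in the new strip. Formula (20) in Appendix B writes it as $\operatorname{sech}*f$ with $\|f\|_{L^\infty}\le C$. Lemma IV.1(iii) gives $\Pi_N(d/dt)d=(R_N\circ\vartheta)*f$, and
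$$\|R_N\circ\vartheta\|_{L^1}=\int_0^\pi\frac{|\sin((N+\frac12)\vartheta)|}{\sin(\vartheta/2)}\,d\vartheta\le C\log(N+2).$$
The claim follows from (15). ∎

## V. Pendulum Example

Fix $z>0$ and consider
$$\begin{aligned}\dot\theta&=\sin\theta,&\dot x_1&=-x_1+p_1,&\dot x_2&=-x_2+x_1,\\ \dot p_1&=p_2+\delta_{p,1},&\dot p_2&=-p_1-2p_2+u_a+\delta_{p,2},& y&=\theta-x_1+(z+1)x_2.\end{aligned}\tag{17}$$
Here $\theta$ is the angle of an overdamped pendulum from the upright position, and $\Lambda=[-\pi,\pi]$. The actuator satisfies the condition $C_pB_p=0$ of [1]. We have $P(s)=(z-s)/(s+1)^4$, so (16) holds with $\alpha=z$.

The proof of Corollary IV.5 loses a logarithm, and its model need not be a Galerkin model. We remove both restrictions for (17) and verify regional containment. We then compare with nonlinear feedback.

### A. Galerkin realization and closure residual

Let $\Omega$ be a box centered at the origin in the coordinates $(p_1,p_2,x_1,x_2,\theta)$, with $\theta$-side $I_\theta=[-3\pi/2,3\pi/2]$. Use the state-retaining dictionary
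$$\mathbf Z_N=\operatorname{col}(p_1,p_2,x_1,x_2,\Psi_N),\qquad\Psi_N=\operatorname{col}(\theta,\sin\theta,\dots,\sin N\theta).$$
Given a finite measure $\mu$ with full support on $\Omega$, the Galerkin model of [1, Sec. III] projects the nominal time derivative of $\mathbf Z_N$ onto the span of its components in $L^2(\mu)$. The projection error is the closure residual.

**Proposition V.1.** *For every $N\ge1$, there are $\eta\in(0,1]$ and a measure $\mu_\theta$ on $I_\theta$, equal to Lebesgue measure plus finitely many atoms, with the following property. Let $\Omega$ be any box as above, and let $\mu$ be the product of $\mu_\theta$ with Lebesgue measure in the other coordinates. Then the Galerkin model reproduces the $(p,x)$ equations and the output exactly. Its $\Psi_N$ block is decoupled and Hurwitz. The residual is a fixed vector times a scalar $v_N$ with $|v_N|\le3$ on $\Omega$, and the transfer function from $v_N$ to $\theta$ is $1/\Pi_N$.*

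*Proof.* Here $L=\sin\theta\,\partial_\theta$. For $j\ge1$, $L^j\theta$ is a sine polynomial of degree exactly $j$. Thus $\theta,L\theta,\dots,L^N\theta$ form a basis of the span $V$ of the components of $\Psi_N$. By Lemma IV.1(iii),
$$v_N:=\Pi_N(L)\theta=R_N+\eta\,q_N(L)\theta.$$
Hence $|v_N|\le3$ on $I_\theta$ for small $\eta$.

We claim that the vectors $R_N(\theta)\Psi_N(\theta)$, $\theta\in I_\theta$, generate $\mathbb R^{N+1}$ as a convex cone. Otherwise, some nonzero $\varphi\in V$ satisfies $R_N\varphi\ge0$ on $I_\theta$. By (14), $R_N$ changes sign at $\pi$ and at the $N$ points $2\pi i/(2N+1)$, $1\le i\le N$. The function $\varphi$ must vanish at all these points. Its zero at $\pi$ removes the coefficient of $\theta$. Then $\varphi/\sin\theta$ is a polynomial in $\cos\theta$ of degree at most $N-1$ with $N$ zeros. This contradiction proves the claim.

Consequently, finitely many of these vectors contain the origin in the interior of their convex hull. For small $\eta$, the same is true with $v_N$ in place of $R_N$. We can therefore add nonnegative atoms at the corresponding points to Lebesgue measure so that
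$$\int_{I_\theta}v_N\Psi_N\,d\mu_\theta=0.$$
By symmetry of the box, $v_N$ is also orthogonal to $p_1,p_2,x_1,x_2$.

The derivatives of $\theta,\dots,L^{N-1}\theta$ lie in $V$. The identity $\Pi_N(L)\theta=v_N$ writes $L^{N+1}\theta$ as an element of $V$ plus a multiple of $v_N$. By orthogonality, this is its Galerkin decomposition. The block is thus similar to the companion matrix of $\Pi_N$, with the stated transfer function. The remaining equations and the output are linear in $\mathbf Z_N$, so projection leaves them unchanged. ∎

### B. Certified error and regional containment

The convolution test of [1, Sec. IV-C] uses an auxiliary Hurwitz realization with an exact readout of the physical state. Its inputs must be bounded while the state lies in $\Omega$. For each coordinate, the test adds the peak free response to the input bounds multiplied by their $L^1$ gains. If each sum is less than the corresponding half-width of $\Omega$, the trajectory remains in $\Omega$ for all time.

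**Theorem V.2.** *For the plant (17) and every $N\ge1$ and $\delta$, there are a box $\Omega$, a Galerkin model as in Proposition V.1, and a controller of order at most $N+k_0$ with the following properties.*

(i) *The lifted closed loop is internally stable, and its convolution bound on the ultimate error satisfies*
$$3\|S/\Pi_N\|_1+\delta\|SP_\delta\|_1\le C(N^{-z}+18^N\delta).\tag{18}$$

(ii) *The convolution containment test holds for $|\theta(0)|\le1/2$, with the other physical and controller states initially zero.*

*For large $M$, the choice $N=\lfloor M/4\rfloor$ therefore certifies the optimal rate in (16).*

*Proof.* Take $\eta$ from Proposition V.1 and the controller from Proposition IV.3. The $\Psi_N$ block is Hurwitz and is not affected by $u_a$ or $\delta_p$. The controller stabilizes the remaining states. The maps from $v_N$ and $\delta_p$ to $y$ are $S/\Pi_N$ and $SP_\delta$, so (15) gives (18).

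For (ii), append one state to the lifted closed loop:
$$\dot{\tilde\theta}=-\tilde\theta+\tilde v,\qquad\tilde v=\theta+\sin\theta,\qquad\tilde\theta(0)=\theta(0).$$
Then $\tilde\theta=\theta$, and we use this state to read out the angle. Since $\theta+\sin\theta$ is odd and nondecreasing, $|\tilde v|\le3\pi/2-1$ on $I_\theta$. The bound for the angle is at most $1/2+3\pi/2-1<3\pi/2$.

The bounds for $p_1,p_2,x_1,x_2$ are finite. Neither the model nor its input bounds depend on these four sides of $\Omega$. Choosing the sides larger than the bounds proves (ii). The last statement follows as in Theorem IV.4. ∎

*Remark V.3.* Restricting $\theta(0)$ to any neighborhood of zero leaves (4) unchanged, since the fall can be delayed arbitrarily. The lower bound thus applies to the certified initial class. For $\delta=0$, any admissible controller whose error is $O(N^{-z})$ has order at least $cN$. The order in Theorem V.2 is therefore minimal up to a constant factor.

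### C. Comparison with nonlinear feedback

The logarithm in (16) comes from the restriction to LTI feedback. To show this, we apply the standard stable-inversion feedforward [5], [18] to a measured estimate of the angle.

**Proposition V.4.** *Let $0<z<1$ in (17). There is a continuous time-invariant error-feedback controller with four states, independent of $\delta$, whose uniform ultimate error is at most $C\delta^z$. All closed-loop states are bounded.*

*Proof.* Let $\phi_t$ be the flow of $\dot\theta=\sin\theta$ on $\mathbb R$, and set
$$\psi(\theta)=\int_0^\infty e^{-zt}\phi_t(\theta)\,dt.$$
For two initial angles at distance $\Delta$, the distance at time $t$ is at most $\min\{e^t\Delta,\Delta+2\pi\}$. Integration shows that $\psi$ is Hölder continuous with exponent $z$ on bounded sets. The same holds for
$$\Upsilon=-(1+z)^4\psi+\sum_{i=0}^3(1+z)^{3-i}(L+1)^i\theta.$$
Along trajectories, $\dot\psi=z\psi-\theta$. Hence $\Upsilon(\theta)=-(d/dt+1)^4\psi(\theta)$. For every complete trajectory in $\Lambda$, this gives
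$$P*\Upsilon(\theta)=-(z-d/dt)\psi(\theta)=-\theta.\tag{19}$$

Use the controller $u_a=\Upsilon(-e-\hat y)$, where $\hat y=Pu_a$ is generated by a four-state copy of the linear part. Extend $\delta_p$ by zero to $t<0$. The argument of $\Upsilon$ equals $\theta+P_\delta*\delta_p$. It is bounded and independent of $u_a$, so solutions are unique and bounded. By (19), up to a uniformly decaying transient,
$$y=P*\bigl[\Upsilon(\theta+P_\delta*\delta_p)-\Upsilon(\theta)\bigr]+P_\delta*\delta_p.$$
The right side has modulus at most $C\delta^z$. ∎

## VI. Conclusion

For the cascades considered here, under the strip and spectral conditions, the best LTI error feedback has uniform ultimate error of order $\min\{k,\log(1/\delta)\}^{-2a\sigma/\pi}$. In the pendulum example, the Galerkin realization and containment test of [1] certify this rate. No other dictionary, residual enclosure, or LTI synthesis method can improve it by more than a constant factor. When the zero lies in $(0,1)$, one online nonlinearity replaces the logarithmic dependence on the defect by a power law.

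The results require an autonomous nonlinear subsystem, so they do not cover the actuated cart–pendulum of [1]. The Galerkin construction is proved only for (17). Its measure depends on the dictionary size, and its box may grow with that size. The upper bounds place no limit on actuator effort, while the lower bounds remain valid if such a limit is imposed on the linear design. The constants in (16) and the exact exponent for chaotic drivers are not determined.

## Appendix A: Verification of Assumptions II.3 and II.4

*Overdamped pendulum.* Every nonconstant trajectory in $\Lambda$ has $\dot\theta=\pm\operatorname{sech}(t-t_0)$. For $|\operatorname{Im}t|<\pi/2$, we have $|\operatorname{sech}t|\le1/\cos(\operatorname{Im}t)$. Vertical integration gives Assumption II.3 with $\nu=1$. Assumption II.4 holds with $j_0=1$ and $\chi=1/\pi$.

*Undamped pendulum.* Here $\Lambda=\{|\theta|\le\pi,\ |\dot\theta|\le2\cos(\theta/2)\}$. The nonzero outputs are shifts of $\pm2\operatorname{sech}t$ and of $2\rho\operatorname{cn}(t,\rho)$, with modulus $0<\rho<1$. The Fourier cosine series of $\operatorname{cn}$ has positive coefficients and converges for $|\operatorname{Im}t|<\pi/2$ [19, Sec. 22.11]. With $b=\operatorname{Im}t$, Jacobi's imaginary transformation [19, Sec. 22.6] gives
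$$|\operatorname{cn}(t,\rho)|\le\operatorname{cn}(\mathrm ib,\rho)=\frac1{\operatorname{cn}(b,\sqrt{1-\rho^2})}\le\frac1{\cos b}.$$
The last step uses $\operatorname{cn}=\cos\operatorname{am}$ and $|\operatorname{am}b|\le|b|$. Thus Assumption II.3 holds with $\nu=1$. The separatrix gives Assumption II.4 with $j_0=0$ and $\chi=1/(2\pi)$.

*Polynomial driver.* The nonconstant trajectories are shifts of $\theta(t)=(1+e^{-nt})^{-1/n}$. The inequality $|1+e^{-nt}|\ge\cos(n\operatorname{Im}t/2)$ gives Assumption II.3 with $a=\pi/n$. Substituting $\theta^n$ as the integration variable gives a beta integral:
$$\int_{\mathbb R}\dot\theta(t)e^{-\mathrm i\omega t}\,dt=\frac{\Gamma((1-\mathrm i\omega)/n)\,\Gamma(1+\mathrm i\omega/n)}{\Gamma(1/n)}.$$
This function has no zeros. By Stirling's formula, its modulus is comparable to $(1+|\omega|)^{1/n}e^{-\pi|\omega|/n}$, and its logarithmic derivative is $O(\log(2+|\omega|))$. Assumption II.4 follows with $j_0=1$.

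## Appendix B: Proof of Lemma IV.2

*Proof.* Increase $\nu$, and adjust $C_0$, so that $\nu=\beta-1/2$ for an integer $\beta\ge1$. The function
$$d_1(t)=\int_0^\infty e^{-\tau}d(t-\tau)\,d\tau$$
is analytic in the strip and obeys the same bound as $d$. Since $\dot d_1=d-d_1$, its derivative obeys twice that bound. Integrate vertically from the real axis. If $\nu>1$, this lowers the exponent for $d_1$ to $\nu-1$. If $\nu<1$, it shows that $d_1$ is bounded. After $\beta$ steps, $(s+1)^{-\beta}*d$ is bounded in the strip, uniformly over $\mathcal D$.

A bounded harmonic function $H$ on $|\operatorname{Im}t|<\pi/2$ has boundary values almost everywhere. For real $t$, the Poisson formula for the strip [20] reads
$$H(t)=\frac1{2\pi}\int_{\mathbb R}\operatorname{sech}(t-\tau)\bigl[H(\tau+\tfrac{\mathrm i\pi}2)+H(\tau-\tfrac{\mathrm i\pi}2)\bigr]\,d\tau.\tag{20}$$
Applying it to $H=(s+1)^{-\beta}*d$ proves the lemma. ∎
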